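# A Sharp Confidence Level for Empirical and Monte Carlo Rademacher Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Psi$ be the largest error made when one sample of size $m$ is used to estimate the means of a family of $[0,1]$-valued functions. The standard data-dependent bound on $\Psi$ is twice the empirical Rademacher complexity $\hat R$, plus three times Hoeffding's confidence term. Two of the three copies pay for estimating the complexity from the same sample. We show that this payment is unnecessary: for every family and every distribution, $\Pr(\Psi>2\hat R+\epsilon)\le 8e^{-2m\epsilon^2}$. When $\hat R$ is estimated with $\ell$ random sign vectors, the exponent becomes $2m\epsilon^2/(1+4/\ell)$, which is optimal for every $\ell$. A variant with prefactor 2 improves on the variance-free bound obtained from self-bounding inequalities. The corresponding statement with Bernstein's constant in place of Hoeffding's is false. The proof compares $\Psi-2\hat R$ with a leave-one-out score and follows that score across sample sizes.

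## I. Introduction

A holdout sample is often used for two purposes at once. It estimates the means of many functions, and it certifies those estimates by measuring how well the functions can fit random signs. The textbook certificate [2, Theorem 3.3] states that, with probability at least $1-\delta$,

$$\Psi\le 2\hat R+3\sqrt{\frac{\ln(2/\delta)}{2m}}. \tag{1}$$

For a single function, Hoeffding's inequality has 1 in place of 3. The difference is a factor of nine in the sample size needed for a given confidence term. Some loss seems unavoidable, since $2\hat R$ can fluctuate as much as $\Psi$ does.

In their analysis of the RadaBound procedure, De Stefani and Upfal [1, Theorem 4] estimate $\hat R$ with $\ell$ sign vectors and state the failure probability

$$\exp\left(-\frac{2m\epsilon^2}{1+4/\sqrt\ell+20/\ell+8\epsilon/3}\right). \tag{2}$$

For large $\ell$ and small $\epsilon$ this is Hoeffding's exponent. Thus (2) implicitly asserts that the second use of the sample is free. However, its proof treats the $\ell$ martingale increments caused by one data point as independent, whereas they are equal. The same step yields [1, Theorem 2], which is false (Section IV). We ask whether the assertion is nevertheless true, and what the exact price of using $\ell$ sign vectors is.

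**Our Results:** The assertion is true up to a constant prefactor. For every family fixed independently of the sample,

$$\Pr(\Psi>2\hat R+\epsilon)\le 8e^{-2m\epsilon^2}.$$

Moreover, with probability at least $1-\delta$,

$$\Big(1-\frac1{\sqrt m}\Big)\Psi\le 2\hat R+\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

With $\ell$ sign vectors, the exponent is divided by $1+4/\ell$. Neither this exponent nor the coefficient 2 can be improved. We also show that the phenomenon depends on the range of the functions: it fails if the worst-case variance $1/4$ is replaced by the largest variance in the family.

**Related Work:** Empirical Rademacher bounds are due to Koltchinskii [3] and to Bartlett, Boucheron and Lugosi [4]. Applying McDiarmid's inequality once, to $\Psi-2\hat R$, lowers the 3 in (1) to 2. The self-bounding property of $\hat R$ [5], [6] lowers it to 1, but adds a term of order $\sqrt{\hat R\ln(1/\delta)/m}+\ln(1/\delta)/m$. The sharpest variance-free Monte Carlo bound of this kind that we know is that of Pellegrina, Cousins, Vandin and Riondato [7]. Variance-dependent refinements appear in [7]–[9]. These arguments concentrate the quantities around their expectations. Ours never uses the expected Rademacher complexity.

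Several ingredients are borrowed. Comparing two halves of a sample is the idea behind the maximum discrepancy of [4]. Averaging a learner over subsamples is a form of bagging [10], and the use of a deterministic leave-one-out inequality goes back at least to [11]. Bounding the derivative of a Laplace transform by deleting one point is familiar from Janson's inequality [12] and from size-bias couplings [13]. The form of our result, a sharp exponent with an absolute prefactor, is that of the Dvoretzky–Kiefer–Wolfowitz inequality [14].

**Paper organization:** Section II states the main theorem and Section III proves it. Section IV shows that it is tight. Section V compares it with earlier bounds.

## II. The Setting

Let $\bar x=(x_1,\dots,x_m)$ be independent observations from a distribution $\mathcal D$. Let $\mathcal F$ be a nonempty family of measurable functions with values in $[0,1]$. We take $\mathcal F$ countable to avoid measurability questions. Write $q_f=\mathrm E_{\mathcal D}[f]$ and

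$$\Psi=\sup_{f\in\mathcal F}\Big(\frac1m\sum_{i=1}^m f(x_i)-q_f\Big).$$

**Definition 1.** Let the $\sigma_i$ and $\sigma_{j,i}$ be independent uniform signs, independent of $\bar x$. The empirical Rademacher complexity and its centered Monte Carlo estimate are

$$\hat R=\mathrm E_\sigma\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(x_i),\qquad
\tilde R_\ell=\frac1\ell\sum_{j=1}^\ell\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_{j,i}\Big(f(x_i)-\frac12\Big).$$

We put $\tilde R_\infty=\hat R$.

**Theorem 1.** *Let $(c,K)$ be either $(1,8)$ or $(1-m^{-1/2},2)$. For all $m\ge1$, $\ell\in\{1,2,\dots,\infty\}$ and $\epsilon>0$,*

$$\Pr\big(c\,\Psi>2\tilde R_\ell+\epsilon\big)\le K\exp\left(-\frac{2m\epsilon^2}{1+4/\ell}\right).$$

*The same bound holds for the opposite deviation $\sup_f\big(q_f-\frac1m\sum_if(x_i)\big)$. For the uncentered estimate of [1], which omits the term $-\frac12$, it holds with $16/\ell$ in place of $4/\ell$.*

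Both exponents are better than the one in (2).

**Adaptive use:** A user may choose functions from $\mathcal F$ in any adaptive way, but $\mathcal F$ itself must not depend on the sample. This restriction is necessary. The boosting attack of [15] uses the answers to $O(m)$ queries to build one more query with constant error, while any family of that size has $\hat R=O(\sqrt{\ln m/m})$.

## III. Bounding $\Psi$ Using the Empirical Rademacher Complexity

The main task is to prove that, for both pairs $(c,K)$ and all $\lambda>0$,

$$\mathrm E\exp\big(\lambda m(c\Psi-2\hat R)\big)\le K e^{m\lambda^2/8}. \tag{3}$$

By bounded convergence along increasing finite subfamilies, we may assume that $\mathcal F$ is finite. We may also assume that every $q_f$ is positive. Indeed, replacing each $f$ by $(1-\gamma)f+\gamma$ multiplies both $\Psi$ and $\hat R$ by $1-\gamma$, and we can let $\gamma\to0$.

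### A. A leave-one-out comparison

Let $y=(y_1,\dots,y_n)$ be any tuple of $n\ge0$ points, and let $y_{-i}$ be $y$ with $y_i$ deleted. Define

$$r(y)=\mathrm E_\sigma\max_f\sum_{i=1}^n\sigma_if(y_i),$$

so that $r(\bar x)=m\hat R$. Jensen's inequality in $\sigma_i$ gives $r(y)\ge r(y_{-i})\ge0$.

Let $I=\{i:\sigma_i=1\}$. For $a>0$, let $f_{I,a}$ maximize $2\sum_{i\in I}f(y_i)-aq_f$, with ties broken by a fixed order on $\mathcal F$. This function depends on $y$ only through the points indexed by $I$. Put

$$V_a(y)=\mathrm E_I\max_f\Big[2\sum_{i\in I}f(y_i)-aq_f\Big]-2r(y),$$

$$g_{a,y}=\mathrm E_I[f_{I,a}],\qquad Q_a(y)=\mathrm E_{\mathcal D}[g_{a,y}].$$

The map $a\mapsto V_a(y)$ is continuous and piecewise linear, with slope $-Q_a(y)$ away from finitely many points. In particular, it decreases strictly to $-\infty$.

**Lemma 1.** *For all $y$, $a>0$, $f\in\mathcal F$ and $i\le n$,*

$$V_a(y)\ge\sum_{j=1}^nf(y_j)-aq_f-2r(y), \tag{4}$$

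$$V_a(y)\le V_a(y_{-i})+1, \tag{5}$$

$$V_a(y)+aQ_a(y)\le\sum_{j=1}^n g_{a,y_{-j}}(y_j). \tag{6}$$

*Proof.* For (4), use the same $f$ for every $I$.

For (5), deleting $y_i$ lowers the maximum by at most 2 when $i\in I$, which has probability $1/2$, and leaves it unchanged otherwise. The deletion does not increase $r$.

For (6), using $f_{I,a}$ in the definition of $r$ gives

$$r(y)\ge \mathrm E_I\Big[\sum_{j\in I}f_{I,a}(y_j)-\sum_{j\notin I}f_{I,a}(y_j)\Big].$$

Therefore

$$V_a+aQ_a=2\mathrm E_I\sum_{j\in I}f_{I,a}(y_j)-2r(y)\le2\mathrm E_I\sum_{j\notin I}f_{I,a}(y_j)=\sum_j\mathrm E_I\big[f_{I,a}(y_j)\mid j\notin I\big].$$

Given $j\notin I$, the set $I$ is a uniform subset of the other indices. Hence the $j$-th term is $g_{a,y_{-j}}(y_j)$. ∎

Write $\mathrm E_n$ for expectation over $y\sim\mathcal D^n$. To see the use of Lemma 1, suppose that all functions have the same mean $q$. Then $N=V_a+aq$ does not depend on $a$. By (5) and (6), the functions $Z_n(\lambda)=\mathrm E_ne^{\lambda N}$ satisfy $Z_n'\le nqe^\lambda Z_{n-1}$. Induction gives $Z_n\le(1-q+qe^\lambda)^n$, and (3) follows with $c=K=1$.

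When the means differ, $q$ is replaced by the random quantity $Q_a$, and this induction no longer closes. We weight the sample sizes so that the terms containing $Q_a$ cancel.

### B. Summing over sample sizes

Fix $u>0$ and let $p_n=e^{-u}u^n/n!$. For $a\ge u$, define

$$H_a(y)=\int_u^aV_s(y)\,\frac{ds}s .$$

**Lemma 2.** *For all $m\ge1$ and $b\ge u$,*

$$\sum_{n=0}^m p_n\,\mathrm E_n\,e^{H_b}\le1, \tag{7}$$

$$p_m\,\mathrm E_m\int_u^\infty\Big(\frac{V_a}a+Q_a\Big)_+e^{H_a}\,da\le1. \tag{8}$$

*Proof.* Put $A_n(a)=p_n\mathrm E_n[e^{H_a}]$ and $B_n(a)=p_n\mathrm E_n[Q_ae^{H_a}]$, with $B_{-1}=0$.

Integrating (5) gives $e^{H_a(y)}\le(a/u)e^{H_a(y_{-i})}$. The terms on the right of (6) are nonnegative, and $y_i$ is independent of $y_{-i}$. For $n\ge1$ we thus have

$$\mathrm E_n\big[(V_a+aQ_a)_+e^{H_a}\big]\le\frac au\sum_{i=1}^n\mathrm E_n\big[g_{a,y_{-i}}(y_i)\,e^{H_a(y_{-i})}\big]=\frac{an}u\,\mathrm E_{n-1}\big[Q_ae^{H_a}\big].$$

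Since $np_n/u=p_{n-1}$, this reads

$$p_n\mathrm E_n\Big[\Big(\frac{V_a}a+Q_a\Big)_+e^{H_a}\Big]\le B_{n-1}(a). \tag{9}$$

It also holds for $n=0$, where $V_a+aQ_a=0$.

The function $V_a$ is bounded when $a$ ranges over a compact interval, so we may differentiate under the expectation. By (9),

$$A_n'(a)=p_n\mathrm E_n\Big[\frac{V_a}a\,e^{H_a}\Big]\le B_{n-1}(a)-B_n(a).$$

Sum over $n\le j$ and integrate over $[u,b]$. As $A_n(u)=p_n$, we obtain

$$\sum_{n=0}^jA_n(b)+\int_u^bB_j(a)\,da\le1 .$$

Taking $j=m$ gives (7). Taking $j=m-1$, letting $b\to\infty$, and using (9) gives (8). ∎

### C. Returning to a fixed sample size

Fix $\lambda>0$ and set

$$\theta=\frac{\lambda}{e^\lambda-1},\qquad\psi=\theta-1-\ln\theta .$$

For $p=(1-\theta)/\lambda\in[0,1]$ we have $\psi=\ln(1-p+pe^\lambda)-\lambda p$. Hoeffding's lemma therefore gives $\psi\le\lambda^2/8$.

**Application of a random subsample:** The first bound applies (7) to a subsample that omits about $\sqrt m$ points.

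**Lemma 3.** *Inequality (3) holds with $(c,K)=(1-m^{-1/2},2)$.*

*Proof.* The case $m=1$ is trivial, since $\hat R\ge0$. Let $m\ge2$ and $\mu=m-\sqrt m$.

For $0<\nu\le m$, let $(w_n)_{n\le m}$ be the Poisson law with parameter $\nu$, conditioned on being at most $m$. The conditioning event has probability at least $1/2$, because $\Pr(\mathrm{Poi}(m)\le m)\ge1/2$ for integer $m$ [16].

The mean of $w$ is $\nu(1-w_m)$, which is continuous in $\nu$ and tends to 0 as $\nu\to0$. At $\nu=m$, Stirling's bound gives $w_m\le2/\sqrt{2\pi m}\le m^{-1/2}$, so the mean is at least $\mu$. Choose $\nu$ so that the mean equals $\mu$.

Take $u=\mu\theta$ and $b=ue^\lambda$, so that $b-u=\lambda\mu$. Integrating (4) gives, for every $f$,

$$H_b(y)\ge\lambda\Big(\sum_if(y_i)-\mu q_f-2r(y)\Big).$$

Draw $n\sim w$ independently of $\bar x$, and let $y$ consist of $n$ entries of $\bar x$ chosen uniformly without replacement. Given $n$, we have $y\sim\mathcal D^n$. Hence (7) says that

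$$\mathrm E\exp\big(H_b(y)-\ln(w_n/p_n)\big)\le1. \tag{10}$$

Choosing $f$ to attain $\Psi$, and using $r(y)\le r(\bar x)$, gives

$$\mathrm E[H_b(y)\mid\bar x]\ge\lambda(\mu\Psi-2m\hat R).$$

Since $\mu\ln\nu-\nu\le\mu\ln\mu-\mu$, we also have

$$\mathrm E\ln\frac{w_n}{p_n}\le\ln2+\mu\ln\frac\nu u-\nu+u\le\ln2+\mu\psi\le \ln 2+\frac{m\lambda^2}8 .$$

Apply Jensen's inequality to (10), conditionally on $\bar x$. ∎

**Alternative bound with the full deviation:** To obtain $c=1$ we use (8). Its weight $p_m$ costs a factor of order $\sqrt m$, which the integral over $a$ recovers.

**Lemma 4.** *Inequality (3) holds with $(c,K)=(1,8)$.*

*Proof.* Take $u=m\theta$. Let $f$ attain $\Psi$, and write

$$q=q_f,\qquad N=\sum_if(x_i)-2r(\bar x),\qquad W=N-mq=m(\Psi-2\hat R).$$

Put $Y=\lambda W-m\lambda^2/8$. We must show that $\mathrm Ee^Y\le8$. Let $J(\bar x)$ be the integral in (8). We bound $J$ from below on the event $Y\ge1$. On this event $W>0$, so $L=N-uq$ is positive.

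*Step 1: reduction to a line.* By (4), $V_a\ge N-aq$ for all $a$. For $0\le v\le V_u$, let $a(v)\ge u$ solve $V_{a(v)}=v$. The integrand of $J$ is nonnegative, and $V_a\ge0$ on $[u,a(0)]$. Using $\partial_aH_a=V_a/a$ and $\partial_aV_a=-Q_a$, we get

$$J\ge e^{H_{a(0)}}-1+\int_0^{V_u}e^{H_{a(v)}}\,dv .$$

We have $V_u\ge L$, and $a(v)\ge(N-v)/q\ge u$ for $0\le v\le L$. For these $v$,

$$H_{a(v)}\ge\int_u^{(N-v)/q}\Big(\frac Ns-q\Big)ds=N\ln\frac{N-v}{uq}-(N-v)+uq=:h(v).$$

Here $h(L)=0$ and $-h'(v)=v/(N-v)$. It follows that

$$J\ge\int_0^L\big(1-h'(v)\big)e^{h(v)}dv=\int_0^L\frac N{N-v}\,e^{h(v)}dv .$$

Substitute $z=\sqrt{2(h(0)-h(v))}$. Then $z\ge v/\sqrt N$ and $z\,dz=\frac v{N-v}dv$, so $\frac N{N-v}dv\ge\sqrt N\,dz$. Thus

$$J\ge\sqrt N\,e^{h(0)}\int_0^{\sqrt{2h(0)}}e^{-z^2/2}\,dz. \tag{11}$$

*Step 2: removal of the dependence on $N$.* Since $uq=\theta(N-W)$, we have $h(0)=\eta(N)$, where

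$$\eta(s)=s\ln\frac s{\theta(s-W)}-s+\theta(s-W),\qquad s>W.$$

Apply the inequality $s\ln(s/t)-s+t\ge\lambda s-t(e^\lambda-1)$ with $t=\theta(s-W)$. It shows that $\eta(s)\ge\lambda W\ge1$ for all $s>W$. We claim that

$$\sqrt N\,e^{\eta(N)}\ge\tfrac12\sqrt m\;e^{\lambda W}. \tag{12}$$

This is immediate if $N\ge m/4$. Otherwise, let $s\in[N,m/4]$ and $\tau=W/s\in(0,1)$. Differentiation gives

$$\eta'(s)=\psi-\Big(\frac\tau{1-\tau}+\ln(1-\tau)\Big)\le\frac{\lambda^2}8-\frac{W^2}{2s^2}.$$

The assumption $Y\ge1$ gives

$$W^2\ge\Big(\frac{\lambda m}8+\frac1\lambda\Big)^2\ge\frac{\lambda^2m^2}{64}+\frac m4\ge\frac{\lambda^2s^2}4+s .$$

Hence $\eta'(s)\le-1/(2s)$, so $\sqrt s\,e^{\eta(s)}$ is nonincreasing on $[N,m/4]$. Evaluating at $s=m/4$ proves (12).

*Step 3: conclusion.* Since $\int_0^{\sqrt2}e^{-z^2/2}dz>1.05$, inequalities (11) and (12) give $J\ge0.525\sqrt m\,e^{\lambda W}$ whenever $Y\ge1$. Stirling's bound $m!\le e\sqrt m\,(m/e)^m$ gives

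$$p_m=\frac{m^me^{-m}}{m!}\,e^{-m\psi}\ge\frac{e^{-m\lambda^2/8}}{e\sqrt m}.$$

By (8), $\mathrm E[e^Y\mathbf 1_{Y\ge1}]\le e/0.525$. Therefore $\mathrm Ee^Y\le e+e/0.525<8$. ∎

*Proof of Theorem 1.* Given $\bar x$, the variable $2m\tilde R_\ell$ has mean $2m\hat R$. Changing one of its $m\ell$ signs changes it by at most $2/\ell$.

The bounded differences inequality [5, Theorem 6.2], in its Laplace form, states that $\mathrm Ee^{\lambda(Z-\mathrm EZ)}\le e^{\lambda^2\sum_ic_i^2/8}$ for a function $Z$ of independent variables with differences $c_i$. Thus

$$\mathrm E\big[e^{2\lambda m(\hat R-\tilde R_\ell)}\mid\bar x\big]\le e^{(m\lambda^2/8)(4/\ell)}.$$

Together with (3), this gives

$$\mathrm Ee^{\lambda m(c\Psi-2\tilde R_\ell)}\le Ke^{(m\lambda^2/8)(1+4/\ell)}.$$

Apply Markov's inequality with $\lambda=4\epsilon/(1+4/\ell)$.

For the uncentered estimate, the differences are $4/\ell$ in place of $2/\ell$. For the opposite deviation, apply (3) to $\{1-f:f\in\mathcal F\}$, which has the same $\hat R$. ∎

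## IV. Tightness of the Bound

**The two constants:** A single function determines the exponent, and a very rich family determines the coefficient.

**Theorem 2.** *Fix $\ell$. Suppose that $\Pr(\Psi>C\tilde R_\ell+\epsilon)\le Ke^{-\alpha m\epsilon^2}$ for all $\mathcal F$, $\mathcal D$, $m$ and $\epsilon$, with constants $C,K,\alpha>0$. Then $C\ge2$ and $\alpha\le2/(1+4/\ell)$.*

*Proof.* Let $\mathcal D$ be uniform on $m^2$ points and let $\mathcal F$ contain all Boolean functions. Then $\Psi\ge1-1/m$ and $\tilde R_\ell\le1/2$ always. Letting $m\to\infty$ forces $C\ge2$.

Next let $\mathcal F=\{f\}$, with $f$ Boolean of mean $1/2$. Then

$$m(\Psi-C\tilde R_\ell)=\sum_{i=1}^m\Big(f(x_i)-\frac12\Big)\Big(1-\frac C\ell\sum_{j=1}^\ell\sigma_{j,i}\Big),$$

where the last factor is 1 if $\ell=\infty$. The summands are independent, identically distributed and centered, with variance $(1+C^2/\ell)/4$. Take $\epsilon=t/\sqrt m$, apply the central limit theorem, and then let $t\to\infty$. This gives $\alpha\le2/(1+C^2/\ell)\le 2/(1+4/\ell)$. ∎

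**The complexity itself is not estimated for free:** Let $\mathcal D$ be uniform on $2m^3$ points, and let $\mathcal F$ consist of the indicators of all subsets of a fixed half of the domain. With probability $1-O(1/m)$ the observations are distinct, and then $2\hat R$ is the fraction of them lying in that half. Thus $2\hat R$ fluctuates like the mean of $m$ fair coins.

In particular, $\Pr(\mathrm E\hat R-\hat R>m^{-1/2})$ has a positive limit. Letting $\ell\to\infty$ in [1, Theorem 2] would bound it by $e^{-3\sqrt m/4}$, so that statement is false.

**The range cannot be replaced by the variance:** One might expect Bernstein's inequality to extend in the same way as Hoeffding's. It does not.

**Theorem 3.** *Let $v=\sup_{f\in\mathcal F}\mathrm{Var}_{\mathcal D}[f]$. There are no constants $K,C$ such that all finite $[0,1]$-valued families satisfy, for all $\mathcal D$, $m$ and $\epsilon$,*

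$$\Pr(\Psi>2\hat R+\epsilon)\le K\exp\Big(-\frac{m\epsilon^2}{2v+C\epsilon}\Big).$$

*Proof.* Let $t=m^{2/3}$ and $d=\lceil e^{t^2/(20m)}\rceil$. An observation is a uniform pair $(y,z)\in\{0,1\}^d\times[m^2]$. For $j\le d$ and $B\subseteq[m^2]$ with $|B|\le m$, put

$$f_{j,B}(y,z)=\tfrac12\,y_j\,\big(1+\mathbf 1[z\in B]\big).$$

All means are at most $\frac14+\frac1{4m}$, and $v=\frac1{16}+O(1/m)$.

Let $S_j=\sum_iy_{i,j}$ and $T_j=\sum_i\omega_iy_{i,j}$, where $\omega_i=1$ if $\sigma_i=1$ and $\omega_i=-\frac12$ otherwise. Taking $B=\{z_1,\dots,z_m\}$ gives $m\Psi\ge S_1-\frac m4-\frac14$. Also, $\sum_i\sigma_if_{j,B}(x_i)\le T_j$ for every $B$. Hence

$$m\hat R\le S_1/4+D,\qquad D=\mathrm E_\sigma\big[\max_jT_j-T_1\big]\ge0 .$$

Condition on any values of $(y_{i,1})_{i\le m}$ with $S_1\ge m/2+t$. For $j>1$, the difference $T_1-T_j$ is a sum of independent terms, each in an interval of length $3/2$. Its mean is at least $t/4$, and its absolute value is at most $m$. Hoeffding's inequality gives $\Pr(T_j>T_1)\le e^{-t^2/(18m)}$. The conditional mean of $D$ is therefore at most $md\,e^{-t^2/(18m)}=o(1)$.

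Moreover, the probability that some $j>1$ has $S_j\ge m/2+t$ is at most $de^{-2t^2/m}=o(1)$. So, with conditional probability $1-o(1)$, we have $D\le1$ and only $S_1$ reaches $m/2+t$. On this event,

$$m(\Psi-2\hat R)>t/2-3 .$$

The corresponding events for the $d$ coordinates are disjoint. The binomial moderate deviation estimate gives $\Pr(S_1\ge m/2+t)=e^{-(2+o(1))t^2/m}$. With $\epsilon=(t/2-3)/m$, we conclude that

$$\Pr(\Psi>2\hat R+\epsilon)\ge e^{-(2-1/20+o(1))t^2/m}.$$

The proposed bound is $Ke^{-(2+o(1))t^2/m}$, and $t^2/m\to\infty$. ∎

## V. Comparison with Methods Based on Concentration Around the Mean

We compare two-sided bounds at confidence $1-\delta$. Let $m\ge2$, $\xi=\ln(4/\delta)$ and $s=\sqrt{\xi/(2m)}$. Theorem 1 and a union bound over the two sides give the error bound

$$B^*=\frac{2\tilde R_\ell+s\sqrt{1+4/\ell}}{1-m^{-1/2}} .$$

The self-bounding result [7, Theorem 3.1], applied to the centered family, gives

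$$B=2\rho+s+\Delta,\qquad\rho=\tilde R_\ell+\frac s{\sqrt\ell},\qquad\Delta=\frac{\xi+\sqrt{\xi^2+4m\rho\xi}}m .$$

We have $B^*\le B$ whenever $\rho\ge0$ and $B\le1$. Indeed, the numerator of $B^*$ is at most $B-\Delta$, so it suffices to check that $m\Delta^2\ge B^2$. Note that $\xi>1$ and $m\Delta^2=2\xi(B-s)$. If $B\ge2s$, this is at least $\xi B\ge B^2$. If $B<2s$, then $\Delta\ge2\xi/m$ gives $m\Delta^2\ge8\xi s^2>B^2$.

The table evaluates the amount that each bound adds to $2\tilde R_\ell$. It uses $\delta=0.05$, $\tilde R_\ell=0.02$, and the sample size $m=4000$ of [1]. The first row is $\sqrt{(4+4/\ell)\ln(2/\delta)/(2m)}$, obtained by using McDiarmid's inequality in place of (3).

| Method | $\ell=1$ | $\ell=4$ | $\ell=32$ | $\ell=\infty$ |
|---|---|---|---|---|
| Bounded differences | 0.0607 | 0.0480 | 0.0436 | 0.0429 |
| Self-bounding [7] | 0.0851 | 0.0597 | 0.0431 | 0.0339 |
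| Theorem 1 | 0.0538 | 0.0343 | 0.0259 | 0.0244 |

For reference, Hoeffding's two-sided term for one function is 0.0215. When all functions have small variance, the variance-dependent bounds of [7]–[9] can be smaller than ours.

## VI. Conclusion

The sample that estimates the means of a bounded family can also estimate its Rademacher complexity, with no loss in Hoeffding's exponent. Using $\ell$ sign vectors costs exactly the factor $1+4/\ell$.

We have not determined the best prefactor. It can be taken to be 1 when all functions have the same mean, and we do not know whether this holds in general. For a stream of functions fixed in advance, Theorem 1 applies to any fixed prefix, and to several prefixes by a union bound. Whether it holds without that union bound at the data-dependent stopping time of RadaBound remains open.
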